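# A Short Proof of RABAM Stability and Noise Suppression for Uncorrelated Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kosko's RABAM Theorem states that the average energy of a noisy adaptive feedback network cannot increase. His Noise Suppression Theorem states that the mean-squared velocities of its neurons and synapses decrease exponentially to the noise variances. Both need correction, and we give short proofs of corrected forms. The first holds for finite-variance noise uncorrelated with the signal terms, under Hebbian or sufficiently steep competitive learning. It is false for Brownian noise. For the second we also assume smooth coefficients, positive gains, a bounded state and bounded noise power. Convergence to the noise variances then follows from the Pythagorean identity and the area of a triangle. It need not be monotone or exponential. For Hebbian learning with nondegenerate equilibria we determine exactly when it is exponential. It always is in that case if the noise has zero mean given the state and the initial state has a bounded density.

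## I. Structural Stability with the Ordinary Calculus

A learning network is of little use if noise destroys its equilibria. Kosko [8] studied this problem for adaptive bidirectional associative memory (ABAM) models, which couple Cohen-Grossberg neurons [3] to unsupervised learning laws. He called their noisy counterparts *random* ABAM (RABAM) models. His report proves the RABAM Theorem, also presented in [9], and then the RABAM Noise Suppression Theorem. A journal version is [10]. We know of no proofs other than Kosko's, and our comparisons are with the report.

The report's proof of noise suppression expands the derivative of the average energy a second time. It adds a hypothesis on "well-behaved" weight ratios and relies on linearization about an equilibrium. It also infers almost-sure equality from equality of expectations, which is not valid in general.

None of these steps is needed. The excess of the mean-squared velocity over the noise power is the mean-squared drift. The energy bounds the area under this excess. A nonnegative Lipschitz function with little area under it must be small. Section IV gives this argument, with a three-line proof of the RABAM Theorem. Section V goes further and obtains an exponential rate in the presence of saddles, under a stronger noise assumption.

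**We do not prove the theorems as printed, because as printed they are false.** Section VI shows that the RABAM Theorem fails for Brownian diffusions. It also shows that noise suppression need not be monotone, can fail for unbounded states, and can be slower than exponential even when all equilibria are nondegenerate. Some of our restrictions are not shown to be necessary. For noise suppression we bound the noise power, and we require a strict margin in the competitive steepness condition. We derive rates from the Hessian only for Hebbian learning.

The tools are classical. The energy is Kosko's extension of the one in [3], and our proof of the RABAM Theorem is his calculation in gradient form. The Pythagorean identity appears in [8, (49)–(52)], where it is applied after noise suppression has been asserted. We reverse that order. The triangle estimate is a quantitative form of Barbălat's lemma [2, 5]. The Hessian enters through a gradient inequality of the kind used by Łojasiewicz [11] and Polyak [12]. These steps are all proved below.

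## II. The RABAM Noise and Diffusion Models

The state $z=(x,y,M)$ consists of activations $x_1,\dots,x_n$ and $y_1,\dots,y_p$ and synapses $m_{ij}$. The index $k$ runs over all three kinds of coordinate. The signals $S_i=S_i(x_i)$ and $S_j=S_j(y_j)$ are bounded, nondecreasing and $C^1$. The amplifications $a_i(x_i),a_j(y_j)\ge 0$ and the functions $b_i(x_i),b_j(y_j)$ are continuous. Put

$$r_i=\sum_j S_jm_{ij}-b_i,\qquad r_j=\sum_i S_im_{ij}-b_j,\qquad r_{ij}=S_iS_j-m_{ij}. \tag{1}$$

The drift $f$ has neuronal components $f_i=a_ir_i$ and $f_j=a_jr_j$. Its synaptic components are

$$f_{ij}=r_{ij}\quad\text{(Hebbian)},\qquad\text{or}\qquad f_{ij}=S_j(S_i-m_{ij})\quad\text{(competitive)}. \tag{2}$$

An *equilibrium* is a zero of $f$. We use the convention $a_{ij}=S'_{ij}=1$.

The *noise model* is

$$\dot z_k=f_k(z)+\sqrt{T_k}\,n_k. \tag{3}$$

The temperatures $T_k(t)\ge0$ are deterministic. The noises are jointly measurable and have finite variances $\sigma_k^2(t)$. The initial state may be random. Paths are locally absolutely continuous and satisfy (3) for almost every $t$, and the right side of (3) defines $\dot z_k$ for every $t$. The noise is centered and uncorrelated with the signal terms:

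$$E[n_k]=E[n_kf_k]=E[n_kS_k'r_k]=0. \tag{4}$$

These are the correlations that [8] sets to zero in its Lemma and its equation (29).

The *diffusion model* is $dz_k=f_k\,dt+\sqrt{T_k}\,dB_k$, with independent standard Brownian motions $B_k$. The report treats (3) as shorthand for it. The two models behave differently, and Sections III–V concern only (3).

## III. ABAM Models and the Energy Gradient

The ABAM model is $\dot z=f(z)$. Its energy is

$$L=-\sum_{i,j}S_iS_jm_{ij}+\sum_i\int_0^{x_i}S_i'b_i+\sum_j\int_0^{y_j}S_j'b_j+\frac12\sum_{i,j}m_{ij}^2 .$$

Differentiation gives

$$\partial_kL=-S_k'r_k. \tag{5}$$

Therefore

$$\nabla L\cdot f=-D+R,\qquad D=\sum_i a_iS_i'r_i^2+\sum_j a_jS_j'r_j^2+\sum_{i,j}f_{ij}^2\ \ge 0. \tag{6}$$

For Hebbian learning $R=0$. For competitive learning $r_{ij}=f_{ij}-(1-S_j)m_{ij}$, so

$$R=\sum_{i,j}S_j(1-S_j)\,m_{ij}(S_i-m_{ij}).$$

We express "sufficiently steep" by requiring, for some constant $\theta\le1$ and all $t$, that

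$$E[R]\le\theta\,E[D]. \tag{7}$$

Hebbian learning satisfies (7) with $\theta=0$. So does competitive learning under the zero-one assumption $S_j\in\{0,1\}$ of [8, (22)]. The weaker assumption offered there, that the synaptic contribution to $\dot L$ is nonpositive on average, gives (7) with $\theta=1$.

## IV. The RABAM Theorem and the RABAM Noise Suppression Theorem

As in [8], we assume that $L(z(t))$ is bounded and that we may differentiate under the expectation. Precisely, $E[L]$ is locally absolutely continuous with derivative $E[\nabla L\cdot\dot z]$ almost everywhere, and each term is integrable. The stability conclusions have the meaning they have in the report's proof. *Global stability* means that $E[L]$ is nonincreasing. *Asymptotic stability* means that its derivative is negative at almost every time at which the state is not almost surely an equilibrium.

**RABAM Theorem.** *The noise model (3), under (4) and (7), is globally stable for either learning law. If the amplifications and signal slopes are positive and $\theta<1$, it is asymptotically stable.*

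**Proof.** By (4) and (5), the noise is orthogonal to $\nabla L$. So (6) and (7) give

$$\frac{d}{dt}E[L]=E[\nabla L\cdot f]\le-(1-\theta)E[D]\le0. \tag{8}$$

In the positive case, $D$ vanishes only where $f$ does. Q.E.D.

Define the *energy gap* and the *excess vibration* by

$$u(t)=E[L(z(t))]-\lim_{s\to\infty}E[L(z(s))],\qquad v(t)=\sum_k\big(E[\dot z_k^2]-T_k\sigma_k^2\big).$$

For noise suppression we assume the following.

**(H)** The amplifications and the functions $b_i,b_j$ are $C^1$, and the signals are $C^2$. Almost surely the state remains in a fixed compact set $K$, on which the amplifications and signal slopes are positive. The noise powers $T_k\sigma_k^2$ are bounded in time. Conditions (4) and (7) hold with $\theta<1$.

Under (H), Fubini's theorem justifies differentiation under the expectation. Below, $c$ and $C$ denote positive constants that may change from line to line. A quantity *decays exponentially* if it is $O(e^{-ct})$.

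**RABAM Noise Suppression Theorem.** *Assume (H).*

*(a) For either learning law and every $k$,*

$$0\le E[\dot z_k^2]-T_k\sigma_k^2\le v(t)\le C\sqrt{u(t)}\longrightarrow0 .$$

*Moreover, $v$ decays exponentially if and only if $u$ does.*

*(b) Suppose that learning is Hebbian and that the Hessian of $L$ is nonsingular at each equilibrium in $K$. Let $\pi(z)$ be the equilibrium in $K$ nearest to $z$, with ties broken in a fixed order. Then $v$ decays exponentially if and only if $E[L(\pi(z(t)))]$ converges exponentially fast.*

**Proof.** (a) Square (3) and use (4):

$$E[\dot z_k^2]=E[f_k^2]+T_k\sigma_k^2,\qquad\text{so}\qquad v=E|f|^2. \tag{9}$$

On $K$ we have $D\ge c|f|^2$, so (8) gives $-\dot u\ge cv$.

By (9), $E|\dot z|$ is bounded. Since $|f|^2$ has a bounded gradient on $K$, the function $v$ is Lipschitz, say with constant $\Lambda>0$. Its graph to the right of $t$ therefore lies above a triangle of height $v(t)$ and base $v(t)/\Lambda$. Hence

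$$u(t)\ge c\int_t^\infty v(s)\,ds\ge\frac{c\,v(t)^2}{2\Lambda}. \tag{10}$$

This proves the stated bound. Conversely, $-\dot u=-E[\nabla L\cdot f]\le C\sqrt v$, so exponential decay of $v$ implies that of $u$.

(b) The set $K$ contains an equilibrium, because $E|f|^2\to0$. By (5), $|f|$ and $|\nabla L|$ are comparable on $K$. The equilibria in $K$ are thus nondegenerate critical points of $L$, and there are finitely many.

Near an equilibrium $z^*$, Taylor's formula gives $|L(z)-L(z^*)|\le C|z-z^*|^2$ and $|f(z)|\ge c|z-z^*|$. On the rest of $K$, $|f|$ is bounded away from zero. So $|L-L\circ\pi|\le C|f|^2$ throughout $K$. Put $\delta=E[L\circ\pi]-\lim E[L]$ and take expectations:

$$|u-\delta|\le Cv. \tag{11}$$

In particular $\delta\to0$. If $v$ decays exponentially, so does $u$ by (a), and so does $\delta$ by (11).

Conversely, (11) and $-\dot u\ge cv$ give $\dot u\le-cu+c|\delta|$. If $\delta$ decays exponentially, Gronwall's inequality shows that $u$ does, and (a) shows that $v$ does. Q.E.D.

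The criterion in (b) holds automatically if all equilibria in $K$ have the same energy, for example if there is only one. It also holds if the probability that the nearest equilibrium changes after time $t$ decays exponentially.

The report's weight-ratio hypotheses [8, (33)–(34)] were not used. They are in fact consequences of (4), which gives

$$E\Big[\frac{S_k'}{a_k}\big(\dot z_k^2-T_kn_k^2\big)\Big]=E\Big[\frac{S_k'}{a_k}f_k^2\Big]\ge0.$$

## V. RABAM Unbiasedness: Equality in Law and an Exponential Rate

The proofs above are complete without this section. Here we strengthen (4) to

$$E[n(t)\mid z(t)]=0, \tag{12}$$

which holds if the noise is centered and independent of the current state.

Cut $f$ off outside a neighborhood of $K$, so that it is $C^1$ with compact support, and let $\Phi_t$ be its flow. The next proof is the standard duality argument for the continuity equation [1, Chapter 8].

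**Unbiasedness Theorem.** *Under (H) and (12), $z(t)$ and $\Phi_tz(0)$ have the same law for each $t$.*

**Proof.** Fix $t$ and a smooth function $\varphi$. The function $\psi(s,z)=\varphi(\Phi_{t-s}z)$ is constant along ABAM trajectories. So

$$\frac{d}{ds}\psi(s,z(s))=\sum_k\partial_k\psi(s,z(s))\sqrt{T_k}\,n_k .$$

The right side has mean zero by (12). Integration over $[0,t]$ gives $E[\varphi(z(t))]=E[\varphi(\Phi_tz(0))]$. Q.E.D.

In particular, $\Phi_tz(0)$ almost surely stays in $K$, so the cutoff is immaterial. The theorem also shows that (12) is restrictive: with a deterministic initial state it forces the scaled noise to vanish at almost every time. With a random initial state the noise can persist, as Example 1 below shows.

Dang and Rivière [4] prove exponential convergence, with explicit rates, for Morse-Smale gradient flows that are smoothly linearizable at their critical points. The next corollary needs neither transversality nor linearizing charts, but gives no explicit rate. Its comparison of two trajectories near a saddle follows an idea of Jin et al. [6].

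**Exponential Rate Corollary.** *Assume (12) and the hypotheses of part (b). If $z(0)$ has a bounded density, then $v$ decays exponentially.*

**Proof.** Let $K_0$ be the compact set of points whose forward orbits remain in $K$. For Borel $A\subset K_0$ put

$$I_A(t)=\int_A|f(\Phi_tz)|^2\,dz,$$

and call $A$ *fast* if $I_A$ decays exponentially. By (9) and the Unbiasedness Theorem, $v\le CI_{K_0}$.

Let $F$ be the compact set of points that have no fast neighborhood relative to $K_0$. Every compact subset of $K_0\setminus F$ is fast, by a finite cover. So it suffices to show that $F$ is empty.

With $\gamma=\sup|\operatorname{div}f|$, a change of variables gives

$$I_A(t)\le e^{\gamma s}I_W(t-s)\qquad\text{if }\Phi_sA\subset W\subset K_0\text{ and }0\le s\le t. \tag{13}$$

Hence $F$ is forward invariant. Suppose it is nonempty, and let $z^*$ minimize $L$ on $F$. Then $z^*$ is an equilibrium, since otherwise $L$ would strictly decrease along its orbit.

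Let $H$ be the Hessian of $L$ at $z^*$, and put $Q(h)=h^THh$. The Jacobian of $f$ at $z^*$ is $-GH$, where $G=\operatorname{diag}(a_k/S_k')$ is positive definite. Choose a small closed ball $U$ about $z^*$. The difference $h$ of two trajectories in $U$ satisfies

$$\frac{d}{dt}Q(h)=-2(Hh)^TG(Hh)+o(|h|^2)\le-\lambda|Q(h)| \tag{14}$$

for some $\lambda>0$. Here the error divided by $|h|^2$ tends to zero uniformly with the radius of $U$.

If $H$ is positive definite, take one trajectory to be $z^*$. By (14), a small ellipsoid about $z^*$ is forward invariant and contracts exponentially. This contradicts $z^*\in F$.

Otherwise $Q(w)<0$ for some $w$. Suppose two trajectories start on a line parallel to $w$ and stay in $U$ until time $s$. By (14), $|Q(h(s))|\ge e^{\lambda s}|Q(h(0))|$, so $|h(0)|\le Ce^{-\lambda s/2}$. By Fubini's theorem, the points that stay in $U$ until time $s$ have volume at most $Ce^{-\lambda s/2}$.

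Let $U'$ be the concentric ball of half the radius. A trajectory from $U'$ that leaves $U$ must cross the shell between them. There its speed is bounded and, for small $U$, $D$ is bounded below by a positive constant. It therefore loses at least a fixed energy $2\varepsilon>0$. Put

$$A=K_0\cap U'\cap\{L<L(z^*)+\varepsilon\},\qquad W=K_0\cap\{L\le L(z^*)-\varepsilon\}.$$

The compact set $W$ misses $F$, so it is fast. Each point of $A$ either stays in $U$ until time $s$ or lies in $W$ at time $s$. So (13) gives

$$I_A(t)\le Ce^{-\lambda s/2}+Ce^{\gamma s-c(t-s)}.$$

Take $s=\eta t$ with $0<\eta<c/(\gamma+c)$. Then $A$ is a fast neighborhood of $z^*$, again a contradiction. Q.E.D.

## VI. The Limits of RABAM Stability

Each example has one neuron in each field, Hebbian learning, unit amplifications and signal $S=\tanh$. Unless stated otherwise, $b_i(x)=x$ and $b_j(y)=y$. The origin is then the only equilibrium, and the Hessian there is the identity.

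**Example 1: the hypotheses allow persistent noise.** Let $\Theta$ be uniform on $[0,2\pi]$. Take $y=m=0$ and $x=e^{-t}\cos(e^t+\Theta)$. Then $\dot x=-x+n$ with $n=-\sin(e^t+\Theta)$. Conditions (H) and (12) hold, the noise has variance $\frac12$, and $E[\dot x^2]=\frac12+\frac12e^{-2t}$.

**Example 2: the diffusion version is false.** Since $\int_0^x\xi S'(\xi)\,d\xi\ge\frac12S(x)^2$,

$$2L\ge\big(m-S(x)S(y)\big)^2+S(x)^2+S(y)^2-S(x)^2S(y)^2 .$$

Thus $L$ is zero at the origin and positive elsewhere. Start there, with unit neuronal temperatures and zero synaptic temperature. Then $|m|\le1$, so $L$ is bounded. If $E[L]$ were nonincreasing, the state would remain at the origin, and the Brownian motions would vanish identically.

Also, almost no path converges. Convergence of $z$ would force convergence of the independent standard normal increments $B_i(N+1)-B_i(N)$.

The report's calculation omits the Itô term $\frac12\sum_kT_k\partial_k^2L$. The standard Lyapunov argument [7] gives what remains true. Consider a nonexplosive Hebbian diffusion with constant temperatures and $E[L(z(0))]<\infty$. Suppose $L$ is $C^2$ and bounded below, with $\partial_k^2L\le\kappa$ for all $k$. Apply Itô's formula up to the exit time from a ball, take expectations, and let the radius grow. Monotone convergence gives

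$$\frac1t\int_0^tE[D]\,ds\le\frac{E[L(z(0))]-\inf L}{t}+\frac\kappa2\sum_kT_k .$$

The remaining examples have zero noise, a case that [8] includes.

**Example 3: suppression need not be monotone.** Start at $x=y=1$ and $m=S(1)^2$. Then $\dot m(0)=0$, while

$$\ddot m(0)=2S(1)S'(1)\big(S(1)^3-1\big)\ne0 .$$

So $\dot m^2$ starts at its lower bound and rises.

**Example 4: bounded energy cannot replace a bounded state.** Take $b_i=b_j=-1$, and start at $x=y=1$, $m=0$. Then $0\le m\le1$ and $L$ stays bounded. But $\dot x=1+mS(y)\ge1$ for all time.

**Example 5: nondegeneracy does not give an exponential rate.** Take $b_i(x)=x^3-x$ and $b_j(y)=y$. The equilibria are $(x,0,0)$ with $x\in\{0,\pm1\}$. The Jacobian determinant there is $(1-3x^2)(1-S(x)^2)\ne0$, so the Hessians are nonsingular.

The segment $0\le x\le1$, $y=m=0$ is invariant, and on it $\dot x=x-x^3$. Let $\xi$ be the solution of this equation with $\xi(0)=\frac12$. Start at $x(0)=\xi(-\tau)$, where $P(\tau>t)=1/(1+t)$ for $t\ge0$. Conditions (H) and (12) hold, but

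$$v(t)=E\big[\dot\xi(t-\tau)^2\big]\ge c\,P(t<\tau\le t+1)=\frac{c}{(t+1)(t+2)} .$$

So neither the criterion in part (b) nor the density assumption in the Corollary can simply be dropped.
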